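\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\off}{off}

\begin{document}

\title[Sharp thresholds for associative memory search]{Sharp Thresholds and Optimal Associative Memories for Approximate Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearest neighbor search in dimension $d$ can be accelerated by splitting the database into $q$ classes of $k$ vectors, giving each class an associative memory, and searching only the class whose memory responds most strongly to the query. Gripon, L\"owe and Vermet gave conditions for this to succeed on random data with quadratic Hebbian memories, and conjectured that memories of order $r$ allow classes of size $k\ll d^r$. We prove the conjecture and locate the transition from success to failure. For uniform $\pm1$ patterns, a query with relative overlap $\alpha$, and $d^{r-1}\ll k\ll d^r$, the Hebbian memory without diagonal terms has its threshold at $\log q=\alpha^{2r}d^r/(2\,r!\,k)$. For $r=2$ this is at least twice the known exponent. We then show that no sign-symmetric rule for storing a class in a polynomial of degree $r$ is reliable beyond this threshold. For sparse patterns we also find the threshold. It shows that the condition stated earlier is not sufficient in general, and that for large classes centered weights achieve eight times the exponent claimed there.
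\end{abstract}

\maketitle

\section{Introduction}

In nearest neighbor search one is given $n$ vectors of dimension $d$ and has to return the one that is most similar to a query. Comparing the query with every vector takes about $nd$ operations. This is too slow for large collections, and one therefore accepts a small probability of error in exchange for examining fewer candidates.

One way of choosing the candidates was proposed in \cite{YGJJ} and analyzed by Gripon, L\"owe and Vermet \cite{GLV}. The patterns $x^1,\dots,x^n$ are divided, independently of their values, into $q$ classes $\X^1,\dots,\X^q$ of size $k$. A query $x^0$ gives to each class the score
\begin{equation}\label{score}
s(\X^i,x^0)=\sum_{\mu:\,x^\mu\in\X^i}\langle x^0,x^\mu\rangle^2,
\end{equation}
which can be read off the Hebbian matrix of the class. Only the best class is searched exhaustively. Suppose that $x^0$ has relative overlap $\alpha$ with a stored pattern and that $d\ll k\ll d^2$. For uniform $\pm1$ patterns, Theorem 4.1 and Corollary 4.2 of \cite{GLV} say that the error probability vanishes if $q\ll e^{\alpha^4d^2/(8k)}$ and $k\gg d^{4/3}$, with a more restrictive condition on $q$ for smaller $k$. For sparse patterns, Theorem 3.1 and Corollary 3.2 there assert the same for $q\ll e^{\alpha^4d^2/(32k)}$. Remark 4.3 there conjectures that the $r$th power of the overlap permits classes of size $k\ll d^r$.

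In this note we determine how many classes such memories can tell apart. For dense patterns and every fixed order $r\ge2$, the error probability of the Hebbian memory without diagonal terms jumps from $0$ to $1$ at
\[
\log q=\frac{\alpha^{2r}d^r}{2\,r!\,k}.
\]
This holds throughout the range $d^{r-1}\ll k\ll d^r$, whose lower end is where polling a memory becomes cheaper than scanning its class. The plain $r$th power behaves in the same way with another constant, which proves the conjecture. Our main result is that the displayed threshold cannot be raised by better learning: it binds every rule that stores a class in a polynomial of degree $r$ and treats the signs $+1$ and $-1$ alike.

Sparse patterns behave differently. The threshold of \eqref{score} depends on the sparsity, and in general it lies below the value given in \cite{GLV}. Centering the weights removes this dependence when the classes are large. We treat sparse patterns in Section \ref{sparse}, dense patterns in Section \ref{dense}, and arbitrary storage rules in Section \ref{rules}.

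Throughout, $r\ge2$ and $\alpha\in(0,1]$ are fixed, limits are taken as $d\to\infty$, $a\ll b$ means $a/b\to0$, and $C$ denotes constants that do not depend on $d$. The target pattern lies in $\X^1$. As in \cite{GLV}, an \emph{error} occurs if another class scores at least as high as $\X^1$. We write $e_j(z)=\sum_{|I|=j}\prod_{l\in I}z_l$ for the elementary symmetric polynomials and $xy$ for the coordinatewise product of two vectors.

\section{Related work}

Linear summaries of a class, formed by summation or by a pseudo-inverse, are studied in \cite{IFGRJ}, and group tests built from hash functions in \cite{ECS}. Locality sensitive hashing \cite{IM} groups the vectors according to their values, so it lies outside the model considered here. Within this model we know of no improvement on the bounds of \cite{GLV}.

Interactions of higher order are known to increase the capacity of the Hopfield model \cite{Newman,KH,DHLUV}, and L\"owe and Vermet \cite{LV} recently proved the same for sparse models. These results concern the retrieval of patterns by a dynamics, rather than the competition between many memories. Our centered weights are those of the covariance rule of Tsodyks and Feigel'man \cite{TF}. In the physics literature that rule is known to approach Gardner's optimal capacity \cite{Gardner} at low activity, which foreshadows Section \ref{rules}.

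The closest rigorous result is due to Barnfield, Kim, Nichani, Lee and Lu \cite{BKNLL}; see also \cite{GGM}. They show that a $d\times d$ matrix retrieving all of $n$ Gaussian key--value pairs exists above the threshold $d^2=2n\log n$ and does not exist below it. They also observe that a union bound over pairwise comparisons pays repeatedly for the fluctuations of the signal, and this is the reason for our factor two over \cite{GLV}. Their converse, like ours, rests on a dual certificate. It concerns bilinear scores and the simultaneous retrieval of all pairs. Ours concerns polynomials of any degree on the hypercube, allows noisy queries, and also excludes the retrieval of almost all patterns.

We borrow several ideas. The competition between a Gaussian deviation and one large summand goes back to Nagaev; see \cite{BKLP} for the shape of the rate function and the truncation method. Exponential tilting was used to bound the measure of half-spaces from below in \cite{DFM}. Lemma \ref{contraction} is a one-sided relative of the contraction principle \cite[Theorem 4.12]{LT} and is proved by the same replacement scheme. We also use Riesz products, hypercontractivity \cite{OD}, and the Poincar\'e inequality of Eldan, Koehler and Zeitouni \cite{EKZ}.

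\section{Search problems with sparse patterns}\label{sparse}

Let the coordinates of the patterns $x^\mu\in\{0,1\}^d$ be i.i.d.\ with $\P(x^\mu_l=1)=p=c/d$, where $c\to\infty$ and $p\to0$. We assume that the pair $(x^0,x^1)$ is independent of the other patterns and that, in probability,
\[
N:=\sum_l x^0_l=(1+o(1))c,\qquad m:=\langle x^0,x^1\rangle=(\alpha+o(1))c .
\]
This covers both $x^0=x^1$ and the corrupted binary queries of \cite{GLV}. Besides the score $s$ of \eqref{score}, for which we put $r=2$, we consider the centered score of order $r$,
\[
s^\circ_r(\X^i,x^0)=r!\sum_{|I|=r}\Big(\sum_{\mu:\,x^\mu\in\X^i}\ \prod_{l\in I}(x^\mu_l-p)\Big)\prod_{l\in I}x^0_l .
\]
The inner sums are stored, so a query costs $O(qc^r+kc)$ operations. This is negligible compared with the cost $nc$ of exhaustive search if $k\gg c^{r-1}$ and $q\to\infty$. With $\rho=c^2/d$, put
\[
G=\frac{\alpha^4d^2}{2k(\rho^{-1}+6+4\rho)}\ \text{ for } s,
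\qquad
G=\frac{\alpha^{2r}d^r}{2\,r!\,k}\ \text{ for } s^\circ_r,
\]
and
\[
H=\alpha c\log\frac dc,\qquad \Lambda=\min_{0\le u\le1}\big\{(1-u^r)^2G+uH\big\}.
\]
Here $uH$ is the logarithmic cost of one pattern with overlap $um$ in a wrong class, and $(1-u^r)^2G$ is the cost of making up the rest of the target's score collectively.

\begin{theorem}\label{theo_sparse}
Use one of the scores $s$, $s_r^\circ$, and assume that $k\gg d$, $G\to\infty$ and $\Lambda\ll c^r$. For every $\vep>0$ the error probability
\begin{enumerate}
\item converges to $0$ if $\log q\le(1-\vep)\Lambda$,
\item and converges to $1$ if $\log q\ge(1+\vep)\Lambda$.
\end{enumerate}
\end{theorem}

The assumption $\Lambda\ll c^r$ is automatic for $s$, because $G\le c^2d/k$. For $s^\circ_r$ it holds whenever $c^{r-1}\gg\log d$ or $k\gg(d/c)^r$.

We begin with a moment estimate, which will serve for dense patterns as well. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ Bernoulli variables with parameter $p\le1/2$, and set
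\[
X=\sum_l\xi_l,\quad\lambda=Np,\quad D=|X-\lambda|,\quad b=\max(1,\sqrt\lambda),\quad K_j=e_j(\xi_1-p,\dots,\xi_N-p).
\]
The $K_j$, $j\ge1$, are the Krawtchouk polynomials in $X$. They are centered and orthogonal, with $\E K_j^2=\binom Nj(p(1-p))^j$. By Newton's identities, $j!K_j$ is a fixed linear combination of products $\pi_{i_1}\cdots\pi_{i_h}$ of the power sums $\pi_i=\sum_l(\xi_l-p)^i$, with $i_1+\dots+i_h=j$, in which $\pi_1^j$ has coefficient one. Moreover $|\pi_i|\le\min(\pi_2,\pi_2^{i/2})$ for $i\ge2$, and $\pi_2\le X+\lambda\le D+2\lambda$. Hence, for $j\le r$,
\begin{equation}\label{newton}
|K_j|\le C(D+b)^j,\qquad j!K_j=(X-\lambda)^j+O\big((1+X+\lambda)^{j-1}\big).
\end{equation}

\begin{lemma}\label{moment}
Let $N\to\infty$, let $Y=\sum_{j=1}^ra_jK_j$ with $a_j=O(N^{r-j})$, and let $\sigma^2=\V Y$. Suppose that $t>0$ and $\delta\in[p,1]$ satisfy
\[
t\big(\sigma+\max_j|a_j|\big)\to0,\qquad \delta\,tN^{r-1}\ll\log(1+\delta/p).
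\]
Then $\E\big[|tY|^3e^{t|Y|};X\le\delta N\big]=o(t^2\sigma^2)$.
\end{lemma}

\begin{proof}
By orthogonality, $\sigma^2$ is of order $\sum_ja_j^2\lambda^j$. Thus $\eta:=t\max_j|a_j|b^j\to0$. Let $\Phi=\frac D2\log(1+D/\lambda)$. Bennett's inequality gives $\P(D\ge y)\le2\exp(-\frac y2\log(1+y/\lambda))$, that is,
\[
\P(\Phi\ge z)\le2e^{-z}\qquad(z\ge0).
\]
If $D\ge b$, then $\log(1+D/\lambda)\ge\log(1+1/b)\ge(\log2)/b$. So we always have $D/b\le1+3\Phi$, and $|K_j|\le Cb^j(1+\Phi)^j$.

On the event $\{X\le\delta N\}$ we have $D\le\delta N$, and concavity of the logarithm yields $\Phi\ge\frac{D^2}{2\delta N}\log(1+\delta/p)$. Therefore, uniformly on this event,
\[
t|Y|\le C\big(\eta+\eta D/b+tN^{r-2}D^2\big)=o(1)\,(1+\Phi).
\]
It follows that $\E[|K_j|^he^{2t|Y|};X\le\delta N]\le Cb^{jh}$ for $h\le6$. We claim that
\[
\E\big[|K_j|^3e^{t|Y|};X\le\delta N\big]\le Cb^j\lambda^j .
\]
For $\lambda\ge1$ this follows from the case $h=3$. Let $\lambda<1$. On $\{X\ge2j\}$ use the Cauchy--Schwarz inequality, the case $h=6$, and $\P(X\ge2j)\le\lambda^{2j}$. On $\{X<2j\}$ both $|K_j|$ and $t|Y|$ are bounded, so this part is at most $C\,\E K_j^2\le C\lambda^j$. This proves the claim. The expectation in the lemma is now at most $C\sum_jt^3|a_j|^3b^j\lambda^j\le C\eta\,t^2\sigma^2$.
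\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_sparse}]
Condition on $(x^0,x^1)$. We may then regard $N\sim c$ and $m\sim\alpha c$ as deterministic. The overlaps of the other patterns with $x^0$ are independent copies of $X$. After subtracting its mean, the contribution of one pattern to the score is
\[
Y=X^2-\E X^2=2K_2+(1+2(N-1)p)K_1\ \text{ for }s,\qquad Y=r!K_r\ \text{ for }s_r^\circ .
\]
The variances are $\sigma^2\sim\rho+6\rho^2+4\rho^3$ and $\sigma^2\sim r!\rho^r$, respectively. With $A=(\alpha c)^r$ we have, in both cases,
\[
k\sigma^2\sim\frac{A^2}{2G},\qquad\max_j|a_j|=O(1+\sigma).
\]
Note also that $k\le d^r$ eventually, and that $H\ll d$. Distinguishing $u\le1/2$ from $u>1/2$, and using $M(1-u)^2+u\ge1-\frac1{4M}$ for $M\ge1$, we find
\begin{equation}\label{elem}
\tfrac12\min(G,H)\le\Lambda\le\min(G,H),\qquad
(1-u^r)^2MH+uH\ge\big(1-\tfrac1{4M}\big)H .
\end{equation}
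In particular $\Lambda\to\infty$.

\emph{Truncation.} Let $\delta=\max\{c^{-1/2},1/\log(1/p)\}$. Then $\delta\to0$, $p/\delta\to0$, $\delta N\to\infty$ and $\log(1+\delta/p)\sim\log(1/p)$. By \eqref{newton},
\begin{equation}\label{large}
Y=(1+o(1))X^r\quad\text{uniformly on }\{X>\delta N\}.
\end{equation}
So the target contributes $(1+o(1))A$. Since $k\sigma^2\ll A^2$, Chebyshev's inequality shows that the centered score of $\X^1$ is $(1+o(1))A$ in probability.

The centered score of a wrong class is a sum $S=\sum_{\mu=1}^kY_\mu$ of independent copies of $Y$. Put
\[
\bar S=\sum_\mu Y_\mu\one_{\{X_\mu\le\delta N\}},\qquad T=\sum_\mu X_\mu\one_{\{X_\mu>\delta N\}} .
\]
From \eqref{large} we get $\bar S\le S\le\bar S+(1+o(1))T^r$.

Fix $\vartheta\in[0,1)$. For $x>\delta N$ we have $\P(X=x)\le(ep/\delta)^x$, and hence, for large $d$,
\begin{equation}\label{tail}
\E\big[p^{-\vartheta X};X>\delta N\big]\le2p^{(1-\vartheta)\delta N/2}.
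\end{equation}
This decays faster than any power of $d$, because $\sqrt c\log(1/p)\gg\log c+\log(1/p)=\log d$. Now let $|t|=O(\Lambda/A)$. Then
\[
t\to0,\qquad t^2\sigma^2=O(\Lambda/k)\to0,\qquad |t|N^{r-1}=O(\log(1/p)),
\]
so Lemma \ref{moment} applies to $|t|$. Since $|Y|\le Cd^r$, \eqref{tail} shows that the truncation changes the first two moments of $Y$ by less than any power of $d$. Using $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$ and \eqref{tail} once more, we arrive at
\begin{equation}\label{mgf}
\log\E\big[e^{t\bar S}p^{-\vartheta T}\big]=\frac{t^2A^2}{4G}+o(\Lambda).
\end{equation}
The same holds with $k-1$ summands.

\emph{Proof of (1).} Fix $M\ge1$ and an integer $\ell$. Let $G'=\min(G,MH)$, so that $G'\le2M\Lambda$. For $0\le i\le\ell$ put $u_i=i/\ell$ and $y_i=\max\{0,1-u_i^r-(r+1)/\ell\}$. Suppose that $S\ge(1-o(1))A$, and let $i$ be the largest index with $T\ge u_i\alpha c$. For large $d$, either $y_i=0$ or $\bar S\ge y_iA$. Markov's inequality and \eqref{mgf} with $t=2y_iG'/A$ therefore give
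\begin{align*}
\P\big(S\ge(1-o(1))A\big)
&\le\sum_{i=0}^\ell\exp\big(-y_i^2G'-\vartheta u_iH+o(\Lambda)\big)\\
&\le\exp\Big(-\vartheta\big(1-\tfrac1{4M}\big)\Lambda+\tfrac{4M(r+1)}\ell\Lambda+o(\Lambda)\Big).
\end{align*}
In the second line we used $y_i^2\ge(1-u_i^r)^2-2(r+1)/\ell$ and \eqref{elem}. Choose $\vartheta$ close to $1$, then $M$ large, then $\ell$ large. The bound becomes at most $e^{-(1-\vep/2)\Lambda}$, and a union bound over the wrong classes proves (1).

\emph{Proof of (2).} We may pass to subsequences. Observe that $\P(X=x)\ge p^x(1-p)^N=p^xe^{-o(c)}$ for $0\le x\le N$.

Suppose first that $\log q\ge(1+\vep/2)H$. Then the number of wrong classes whose first pattern has overlap exactly $m$ tends to infinity in probability. Given which classes these are, their scores and the score of $\X^1$ are i.i.d. Hence the error probability tends to $1$.

Otherwise $\Lambda\le\frac{1+\vep/2}{1+\vep}H$, and \eqref{elem} shows that $G=O(H)$ and $G=O(\Lambda)$. So \eqref{mgf} gives $G^{-1}\log\E e^{\beta G\bar S/A}\to\beta^2/4$ for every real $\beta$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ},
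\[
\P(\bar S\ge yA)=e^{-(y^2+o(1))G}\qquad(y>0),
\]
for $k$ as well as for $k-1$ summands. Let $u_d$ be a minimizer in the definition of $\Lambda$, and assume $u_d\to u$. Fix $\zeta>0$. If $u>0$, then $H=O(\Lambda)$. In this case we require that the first pattern have overlap $\lceil um\rceil$, so that it contributes $(u^r+o(1))A$, and that the others contribute at least $(1-u^r+\zeta)A$. If $u=0$, we only require $\bar S\ge(1+\zeta)A$. In both cases
\[
\P\big(S\ge(1+\zeta/2)A\big)\ge\exp\big(-uH-(1-u^r+\zeta)^2G-o(\Lambda)\big)\ge e^{-(1+\vep/2)\Lambda}
\]
if $\zeta$ is small. The wrong classes are independent, so with probability tending to $1$ one of them beats $\X^1$.
\end{proof}

For large classes the threshold of the centered score does not depend on the sparsity.

\begin{corollary}\label{cor_sparse}
For the score $s_r^\circ$ and $d^r/c\le k\ll d^r$, both conclusions of Theorem \ref{theo_sparse} hold with $\Lambda=\alpha^{2r}d^r/(2\,r!\,k)$. If $c^{r-1}\gg\log d$, they hold for $d^r/(c\log(d/c))\le k\ll d^r$.
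\end{corollary}

\begin{proof}
In both cases $k\gg d$, $G\to\infty$, $G\ll c^r$, and eventually $H\ge2G$. Thus $(1-u^r)^2G+uH\ge G-2uG+uH\ge G$, so that $\Lambda=G$.
\end{proof}

For $r=2$ this replaces the constant $1/32$ of \cite{GLV} by $1/4$, at the same cost per query.

\begin{rem}
Theorem 3.1 of \cite{GLV} does not hold as stated. Use the score $s$ with $\alpha=1$, $c=d^{1/4}$, $k\sim d^{7/5}$ and $\log q\sim d^{1/5}$. Then $d\ll k\ll d^2$ and $qe^{-d^2/(32k)}\to0$. However, $\Lambda\le G\sim d^{1/10}/2$, so the error probability tends to $1$. Similar examples exist whenever $\rho\to0$ or $\rho\to\infty$, since then $d\ll Gk\ll d^2$. In the first case the overlaps are not approximately Gaussian. In the second, the term $K_1$ dominates the variance. The best sparsity for $s$ is $\rho=1/2$, where $G=\alpha^4d^2/(20k)$.
\end{rem}

\section{Dense, unbiased patterns}\label{dense}

Now let the patterns be independent and uniform on $\{-1,1\}^d$. We assume that $x^0\in\{-1,1\}^d$, that $(x^0,x^1)$ is independent of the other patterns, and that $\langle x^0,x^1\rangle/d\to\alpha$ in probability. We study the power score suggested in \cite[Remark 4.3]{GLV} and its version without repeated indices,
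\[
s_r(\X^i,x^0)=\sum_{\mu:\,x^\mu\in\X^i}\langle x^0,x^\mu\rangle^r,\qquad
s^\circ_r(\X^i,x^0)=r!\sum_{\mu:\,x^\mu\in\X^i}e_r(x^0x^\mu).
\]
For $r=2$ both agree with \eqref{score} up to an additive constant. A query costs $O(qd^r+kd)$ operations, which is $o(nd)$ if $k\gg d^{r-1}$ and $q\to\infty$. With $g$ a standard Gaussian variable, put $v=\V(g^r)$ for $s_r$ and $v=r!$ for $s_r^\circ$.

\begin{theorem}\label{theo_dense}
Use one of the scores $s_r$, $s_r^\circ$, assume that $k\gg d^{r-1}$, and let $\Lambda=\alpha^{2r}d^r/(2vk)$. For every $\vep>0$ the error probability
\begin{enumerate}
\item converges to $0$ if $k\ll d^r$ and $\log q\le(1-\vep)\Lambda$,
\item converges to $1$ if $k\ll d^r$ and $\log q\ge(1+\vep)\Lambda$,
\item and stays bounded away from $0$ if $d^r=O(k)$ and $q\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on $(x^0,x^1)$, and use the notation of Lemma \ref{moment} with $N=d$, $p=1/2$ and $\xi_l=(1+x^0_lx^\mu_l)/2$. Then $e_j(x^0x^\mu)=2^jK_j$. The centered contribution $Y$ of a pattern $\mu\ne1$ is a symmetric polynomial of degree $r$ in the $\xi_l$, so $Y=\sum_{j=1}^ra_jK_j$. Its variance is $\sigma^2\sim vd^r$. For $s_r^\circ$ this is immediate, and for $s_r$ it follows from the convergence of moments in the central limit theorem. Orthogonality now gives $a_j=O(d^{(r-j)/2})$.

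Let $A=(\alpha d)^r$, so that $k\sigma^2\sim A^2/(2\Lambda)$. By \eqref{newton}, and because the subtracted mean is $O(d^{r/2})$, the target contributes $(1+o(1))A$.

Suppose that $k\ll d^r$. Then $\Lambda\to\infty$, and the centered score of $\X^1$ is $(1+o(1))A$ in probability. For fixed real $\beta$ let $t=\beta\Lambda/A=O(1/k)$. We have $td^{r-1}\to0$, and hence also $t\sigma\to0$. So Lemma \ref{moment} applies with $\delta=1$, that is, without truncation. The centered score $S$ of a wrong class thus satisfies $\Lambda^{-1}\log\E e^{\beta\Lambda S/A}\to\beta^2/4$, and the G\"artner--Ellis theorem gives
\begin{equation}\label{ld}
\P(S\ge yA)=e^{-(y^2+o(1))\Lambda}\qquad(y>0).
\end{equation}
For (1), take $y$ slightly below $1$ and use a union bound. For (2), take $y$ slightly above $1$ and use the independence of the classes.

In case (3) we have $A=O(\sqrt k\sigma)$ and $\E|Y|^3=O(\sigma^3)$. By Lyapunov's central limit theorem, $\X^2$ beats $\X^1$ with probability bounded away from $0$.
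\end{proof}

\begin{rem}
For $r=2$ the threshold is $\alpha^4d^2/(4k)$ in the entire range $d\ll k\ll d^2$. The exponents in \cite{GLV} are $\alpha^4d^2/(8k)$ for $k\gg d^{4/3}$ and $\alpha^4d^2/k^{5/4}$ for $k=O(d^{4/3})$. For $r\ge3$, parts (1) and (3) show that the conjectured class size $k\ll d^r$ is attained and cannot be exceeded. Deleting the repeated indices is worthwhile: it lowers $v$ from $15$ to $6$ for $r=3$, and from $96$ to $24$ for $r=4$.
\end{rem}

\section{Arbitrary storage rules}\label{rules}

A polynomial of degree $r$ has far more than $k$ coefficients when $k\ll d^r$. One might therefore hope to beat Hebbian weights by fitting the coefficients to the class. We show that this is impossible.

We keep the dense patterns, and throughout this section
\[
d^{r-1}\ll k\ll d^r,\qquad\Lambda=\frac{\alpha^{2r}d^r}{2\,r!\,k}.
\]
The query is obtained from a uniformly chosen pattern of $\X^1=(x^1,\dots,x^k)$ by flipping each coordinate independently with probability $(1-\alpha)/2$. Let $U$ be the uniform measure on $\{-1,1\}^d$. We write $U[f]$ for the integral of $f$ and $\|f\|_w$ for its norm in $L^w(U)$. We first consider a single memory, which accepts a query $x$ when $Q(x)>0$.

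\begin{theorem}\label{theo_rules}
For every $\vep>0$ there is $\beta_0=\beta_0(\vep,r,\alpha)>0$ such that the following holds for large $d$. Let $Q$ be a polynomial of degree at most $r$ that depends on $\X^1$ in an arbitrary way and always satisfies
\[
U(Q>0)\le e^{-(1+\vep)\Lambda}.
\]
Then $\P(Q(x^0)\le0)\ge\beta_0$.
\end{theorem}

The exponent is sharp. Indeed, take $Q=s_r^\circ(\X^1,\cdot)-(1-\vep/3)(\alpha d)^r$ with $0<\vep<1$. By \eqref{ld} and Markov's inequality, with probability tending to $1$ we have both $U(Q>0)\le e^{-(1-\vep)\Lambda}$ and $Q(x^0)>0$.

The proof bounds the average of a normalized version of $Q$ over the stored patterns. To do so we construct a density of small norm whose moments of order $r$ slightly exceed those of the class. An average alone would not suffice, since $Q$ could be very negative on a few patterns and positive on all the others. The first lemma deals with this. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

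\begin{lemma}\label{contraction}
Let $\mathcal G$ be a compact set of functions on $\{-1,1\}^d$ and let $M>0$. Then
\[
\E\max_{f\in\mathcal G}\frac1k\sum_{\mu=1}^k\max\{f(x^\mu),-M\}
\le\E\max_{f\in\mathcal G}\frac1k\sum_{\mu=1}^kf(x^\mu)+\max_{f\in\mathcal G}\frac{\|f\|_2^2}{4M}.
\]
\end{lemma}

\begin{proof}
Let $a:\mathcal G\to\mathbb R$ be continuous, and let $f_*$ maximize $a$. For all $f$ and $x$,
\[
a(f)-M\le a(f_*)+f_*(x)+(f_*(x)+M)^- .
\]
Since $(y+M)^-\le y^2/(4M)$, it follows that
\[
\max_f\big[a(f)+\max\{f(x),-M\}\big]\le\max_f\big[a(f)+f(x)\big]+\frac{f_*(x)^2}{4M}.
\]
Apply this with $x=x^\mu$, taking for $a(f)$ the sum of the other $k-1$ terms. Then $f_*$ is independent of $x^\mu$. So removing the truncation from the $\mu$th term costs at most $\max_f\|f\|_2^2/(4M)$ in expectation. Do this for $\mu=1,\dots,k$ in turn.
\end{proof}

The second lemma supplies the density for $r=2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, with inner product $\langle\cdot,\cdot\rangle$. For symmetric $J$ put
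\[
Z(J)=U\big[e^{\langle x,Jx\rangle/2}\big],\qquad R_J(x)=\frac{e^{\langle x,Jx\rangle/2}}{Z(J)},\qquad\Sigma_J=U\big[R_J\,xx^{\mathsf T}\big].
\]

\begin{lemma}\label{ising}
Let $J$ be symmetric with zero diagonal and $\|J\|\le\eta\le1/4$. Then $\Sigma_J=\Id+J+J'$, where $J'$ is symmetric with zero diagonal and
\[
\|J'\|\le24\eta^2,\qquad\|J'\|_{\HS}\le12\eta\|J\|_{\HS}.
\]
Moreover, $\log Z(J)=\frac14(1+O(\eta))\|J\|_{\HS}^2$.
\end{lemma}

\begin{proof}
Let $\E_J$ and $\V_J$ refer to the measure $R_J\,dU$. Theorem 1 of \cite{EKZ} states that, for positive semidefinite $L$ with $\|L\|<1$ and every function $f$,
\[
(1-\|L\|)\,\V_Lf\le\sum_l\E_L\V_L\big(f\mid(x_i)_{i\ne l}\big).
\]
The matrix $L=J+\eta\,\Id$ defines the same measure as $J$, and its spectrum lies in $[0,1/2]$. If $x^{(l)}$ denotes $x$ with the $l$th coordinate flipped, we obtain
\begin{equation}\label{poincare}
\V_Jf\le\frac12\sum_l\E_J\big(f(x)-f(x^{(l)})\big)^2 .
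\end{equation}
Odd functions are centered under this measure. Taking $f$ linear gives $\|\Sigma_J\|\le2$.

Let $h=Jx$, $\psi(y)=\tanh y-y$ and $B_{il}=\E_J[\psi(h_i)x_l]$. The conditional mean of $x_i$ given the other coordinates is $\tanh h_i$. Hence
\begin{equation}\label{dyson}
\Sigma_J-\Id=\off(J\Sigma_J+B),
\end{equation}
where $\off$ deletes the diagonal. This operation at most doubles $\|\cdot\|$ and does not increase $\|\cdot\|_{\HS}$.

For $u\in\mathbb R^d$ consider the odd function $f_u=\sum_iu_i\psi(h_i)$. Since $|\psi''|\le1$, Taylor's formula and \eqref{poincare} yield
\[
\E_Jf_u^2\le4\sum_l\E_J\Big(\sum_iJ_{li}u_i\psi'(h_i)\Big)^2+4\sum_l\Big(\sum_iJ_{li}^2|u_i|\Big)^2 .
\]
Let $J_i$ be the $i$th row of $J$, so that $|J_i|\le\eta$. From $|\psi'(y)|\le|y|$ we get $\E_J\psi'(h_i)^2\le2\eta^2$. The symmetric matrix $(J_{li}^2)$ has row sums at most $\eta^2$, and hence norm at most $\eta^2$. Therefore $\E_Jf_u^2\le12\eta^4|u|^2$ in general, and $\E_Jf_u^2\le12\eta^2|J_i|^2$ when $u$ is the $i$th unit vector. As $|B^{\mathsf T}u|^2\le2\,\E_Jf_u^2$ by the Cauchy--Schwarz inequality, we conclude that
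\[
\|B\|\le5\eta^2,\qquad\|B\|_{\HS}\le5\eta\|J\|_{\HS}.
\]
Now \eqref{dyson} gives first $\|\Sigma_J-\Id\|\le7\eta$, and then the asserted bounds for $J'=\off(J(\Sigma_J-\Id)+B)$. The last claim follows from $\log Z(J)=\frac12\int_0^1\langle J,\Sigma_{yJ}\rangle\,dy$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_rules}]
We use hypercontractivity in the following form \cite[Theorem 10.21]{OD}. Let $f$ be a polynomial of degree at most $r$ in independent signs, each taking both values with probability at least $p_0>0$. Then $(\E|f|^w)^{1/w}\le C(r,w,p_0)(\E f^2)^{1/2}$ for $w>2$. If $\E f=0$, the case $w=4$ and H\"older's inequality show that $\E f^+=\frac12\E|f|$ is at least a constant times $(\E f^2)^{1/2}$. The Paley--Zygmund inequality then gives
\begin{equation}\label{anti}
\P\big(f\ge\kappa(\E f^2)^{1/2}\big)\ge\kappa\qquad\text{for some }\kappa=\kappa(r,p_0)>0 .
\end{equation}

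\emph{Step 1: normalization.} Let $\kappa=\kappa(r,1/2)$. Let $\F$ be the compact set of polynomials $F$ of degree at most $r$ on the cube with
\[
U[F]=0,\qquad\|F\|_2\le1/\kappa,\qquad U(F>1)\le e^{-(1+\vep)\Lambda}.
\]
For large $d$ we have $U(Q>0)<\kappa$. By \eqref{anti} this forces $-U[Q]\ge\kappa\|Q-U[Q]\|_2$. If $Q$ is not constant, put $F=(Q-U[Q])/(-U[Q])$, and otherwise put $F=0$. Then $F\in\F$ and $\{Q>0\}=\{F>1\}$.

Fix $\tau>1$ and $\gamma\in(0,1)$ with $\tau^2(1+2\gamma)<1+\vep$, and define $w$ by $\frac1{1+\gamma}+\frac{\gamma}{1+2\gamma}+\frac1w=1$. Then $2<w<\infty$. For $F\in\F$ and any function $R\ge0$, H\"older's inequality and $\|F\|_w\le C$ give
\begin{equation}\label{holder}
U[RF]\le U[R]+U[RF\one_{\{F>1\}}]\le U[R]+C\|R\|_{1+\gamma}\exp\Big(-\frac{\gamma(1+\vep)}{1+2\gamma}\Lambda\Big).
\end{equation}
The last term vanishes if $\|R\|_{1+\gamma}\le e^{(\gamma\tau^2+o(1))\Lambda}$.

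Let $F_j$ be the part of degree $j$ in the multilinear expansion of $F$. In the next two steps we prove
\begin{equation}\label{key}
\E\max_{F\in\F}\frac{\alpha^r}k\sum_{\mu=1}^kF_r(x^\mu)\le\frac1\tau+o(1).
\end{equation}

\emph{Step 2: proof of \eqref{key} for $r\ge3$.} Let $t=\tau\alpha^r/k$ and consider the Riesz product
\[
R(x)=\prod_{\mu=1}^k\big(1+te_r(xx^\mu)\big)=1+t\sum_{\mu=1}^ke_r(xx^\mu)+\tilde R(x),
\]
where $\tilde R$ collects the products of two or more terms $te_r(xx^\mu)$. For $F\in\F$,
\begin{equation}\label{riesz}
t\sum_\mu F_r(x^\mu)=U[RF]-U[\tilde RF].
\end{equation}
Write $\bar z=d^{-1/2}\sum_lz_l$. By \eqref{newton} and Hoeffding's inequality,
\begin{equation}\label{subg}
|e_j(z)|\le Cd^{j/2}(1+|\bar z|)^j,\qquad U(|\bar z|\ge y)\le2e^{-y^2/2}.
\end{equation}

We start with $U[RF]$. Clearly $\E U[R]=1$. For all real $y$,
\[
|1+y|^{1+\gamma}\le1+(1+\gamma)y+\tfrac12\gamma(1+\gamma)y^2+C|y|^3 .
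\]
Since $kt^2\binom dr\sim2\tau^2\Lambda$ and $td^{r/2}\to0$, Jensen's inequality and independence give
\[
\E\|R\|_{1+\gamma}\le U\big[|1+te_r|^{1+\gamma}\big]^{k/(1+\gamma)}\le e^{(\gamma\tau^2+o(1))\Lambda}.
\]
The function $R$ may be negative, but only rarely. Indeed, $k^{1/r}\gg d^{2/3}$, so by \eqref{subg} the inequality $t|e_r(z)|>1$ requires $|\bar z|\ge d^{1/6}$ for large $d$. Hence
\[
\E U[R^-]=\tfrac12\big(U[|1+te_r|]^k-1\big)=O\big(d^re^{-d^{1/3}/2}\big).
\]
On the other hand, $\|F\|_\infty\le Cd^{r/2}$ on $\F$, by the Cauchy--Schwarz inequality for the coefficients. Applying \eqref{holder} to $R^+$ we obtain
\[
\E\max_{F\in\F}U[RF]\le1+o(1).
\]

Next, $|U[\tilde RF]|\le\kappa^{-1}\|\Pi\tilde R\|_2$, where $\Pi$ is the orthogonal projection onto the degrees $1,\dots,r$. Its kernel is $\sum_{i=1}^re_i(xx')$. Products over different sets of patterns are uncorrelated, and $\E[e_r(xx^\mu)e_r(x'x^\mu)]=e_r(xx')$. Therefore
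\[
\E\|\Pi\tilde R\|_2^2=\sum_{i=1}^r\sum_{j=2}^k\binom kjt^{2j}\,U[e_ie_r^j].
\]
Put $\omega=kt^2=O(1/k)$. For $j=2$ the terms with odd $i$ vanish by symmetry. By \eqref{subg} the others contribute $O(d^{r+\lfloor r/2\rfloor}/k^2)$. The terms with $j\ge3$ contribute at most
\[
\omega^3\sum_{i=1}^rU\big[|e_i|\,|e_r|^3e^{\omega|e_r|}\big]=O(d^{2r}/k^3).
\]
Here we used \eqref{subg} and $|\bar z|\le\sqrt d$, which give $\omega|e_r|\le C\frac{d^{r-1}}k(1+\bar z^2)=o(1)(1+\bar z^2)$. For $r\ge3$ we have $r+\lfloor r/2\rfloor\le2(r-1)$ and $2r\le3(r-1)$, so both contributions vanish. Thus \eqref{key} follows from \eqref{riesz}.

\emph{Step 3: proof of \eqref{key} for $r=2$.} Let $\eta=(d/k)^{1/4}\to0$. Let $\mathcal J$ be the set of symmetric matrices with zero diagonal such that $\|J\|\le\eta$ and $\|J\|_{\HS}\le2\tau\sqrt\Lambda$. By Lemma \ref{ising}, uniformly in $J\in\mathcal J$,
\[
\log\|R_J\|_{1+\gamma}=\frac{\log Z((1+\gamma)J)}{1+\gamma}-\log Z(J)\le(\gamma\tau^2+o(1))\Lambda .
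\]
For $F\in\F$ write $F_2(x)=\langle x,Wx\rangle$, with $W$ symmetric and zero on the diagonal. Since $R_J$ is even, \eqref{holder} gives
\[
\langle W,J\rangle+\langle W,J'\rangle=U[R_JF]\le1+o(1),
\]
uniformly in $F$ and $J$. By Lemma \ref{ising}, the matrix $-J'$ belongs to $24\eta\,\mathcal J$. So $\chi(W)=\max_{J\in\mathcal J}\langle W,J\rangle$ satisfies $\chi(W)\le1+o(1)+24\eta\,\chi(W)$. Hence $\chi(W)\le1+o(1)$, uniformly in $F$.

Now let $\Delta=\frac1k\sum_\mu x^\mu(x^\mu)^{\mathsf T}-\Id$. Rescaling $\Delta$ into $\mathcal J$, we find
\[
\frac1k\sum_\mu F_2(x^\mu)=\langle W,\Delta\rangle\le(1+o(1))\Big(\frac{\|\Delta\|_{\HS}}{2\tau\sqrt\Lambda}+\frac{\|\Delta\|}\eta\Big).
\]
We have $\E\|\Delta\|_{\HS}\le d/\sqrt k=2\alpha^{-2}\sqrt\Lambda$. The standard bound for sample covariance matrices of subgaussian vectors \cite[Theorem 4.7.1]{Ver} reads $\E\|\Delta\|\le C(\sqrt{d/k}+d/k)$, which is $o(\eta)$. This proves \eqref{key}.

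\emph{Step 4: conclusion.} Let $F^\alpha=\sum_j\alpha^jF_j$. Then $F^\alpha(x^\mu)$ is the mean of $F$ over the noisy versions of $x^\mu$, and $\|F^\alpha\|_2\le1/\kappa$ on $\F$. For $1\le j<r$, the Cauchy--Schwarz inequality for the coefficients gives
\[
\E\max_{F\in\F}\Big|\frac1k\sum_\mu F_j(x^\mu)\Big|\le\frac1\kappa\sqrt{\frac1k\binom dj}\to0 .
\]
We combine this with \eqref{key} and apply Lemma \ref{contraction} to $\{F^\alpha:F\in\F\}$:
\begin{equation}\label{final}
\E\max_{F\in\F}\frac1k\sum_\mu\max\{F^\alpha(x^\mu),-M\}\le\frac1\tau+\frac1{4M\kappa^2}+o(1).
\end{equation}

Return to the polynomial $F$ associated with $Q$, and let $\beta=\P(F(x^0)\le1)=\P(Q(x^0)\le0)$. Condition on $\X^1$. If $F^\alpha(x^\mu)\le1$, a noisy version of $x^\mu$ satisfies $F\le1$ with probability at least some $\kappa'=\kappa'(r,\alpha)>0$. This is trivial for $\alpha=1$, and for $\alpha<1$ it is \eqref{anti} applied to $F^\alpha(x^\mu)-F$. So the expected proportion of such $\mu$ is at most $\beta/\kappa'$, and the left side of \eqref{final} is at least $1-(1+M)\beta/\kappa'$. Choose $M$ with $1/(4M\kappa^2)=(1-1/\tau)/2$. Then, for large $d$,
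\[
\beta\ge\frac{\kappa'(1-1/\tau)}{3(1+M)}=:\beta_0 .\qedhere
\]
\end{proof}

We now return to the search algorithm. A \emph{storage rule of order $r$} assigns to each list $\X$ of $k$ patterns a polynomial $Q_\X$ of degree at most $r$, and the score of $\X^i$ is $Q_{\X^i}(x^0)$. We call the rule \emph{sign-symmetric} if, for uniformly random $\X$, the law of $Q_\X(x)$ does not depend on $x$. This holds whenever $Q_{z\X}(zx)=Q_\X(x)$ for all $z,x\in\{-1,1\}^d$. Examples are $s_r$, $s_r^\circ$, their versions with weights clipped to their signs, and interpolation of minimal norm (the pseudo-inverse rule).

\begin{corollary}\label{cor_rules}
Let $\vep>0$ and $\log q\ge(1+\vep)\Lambda$. Then the error probability stays bounded away from $0$, uniformly over all sign-symmetric storage rules of order $r$.
\end{corollary}

\begin{proof}
Let $a=e^{-(1+2\vep/3)\Lambda}$. Choose $\theta$ with $\P(Q_\X(x)>\theta)\le a\le\P(Q_\X(x)\ge\theta)$. By sign symmetry the same $\theta$ works for all $x$. Since $qa\to\infty$, with probability tending to $1$ some wrong class scores at least $\theta$. Success then requires $Q_{\X^1}(x^0)>\theta$.

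By Markov's inequality, the event $U(Q_{\X^1}>\theta)\le e^{-(1+\vep/3)\Lambda}$ has probability at least $1-e^{-\vep\Lambda/3}$. Put $Q=Q_{\X^1}-\theta$ on this event and $Q=-1$ otherwise, and apply Theorem \ref{theo_rules} with $\vep/3$.
\end{proof}

\begin{rem}
For general rules the error probability need not tend to $1$ above the threshold. If only a fixed fraction $f$ of each class is stored, using $s_r^\circ$, then by Theorem \ref{theo_dense} the search succeeds with probability at least $f-o(1)$ as long as $\log q\le(1-\vep)\Lambda/f$.
\end{rem}

\section{Conclusion}

We located the transition from success to failure for search with Hebbian memories of any fixed order. For dense patterns, the memory $s_r^\circ$ is optimal among all sign-symmetric rules of its order, including the constant. Equivalently, in the range $d^{r-1}\ll k\ll d^r$ the critical total number of weights is
\[
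q\binom dr\sim2\alpha^{-2r}\,n\log q .
\]
A higher order thus permits larger classes, but for given $n$ and $q$ it does not reduce the number of weights to be polled.

Our converse does not cover sparse patterns, highest-score search with memories trained jointly on the whole database, or allocations that depend on the data. For the centered sparse score, the range in which $\Lambda$ is not small compared with $c^r$ also remains open. It occurs only when $c^{r-1}=O(\log d)$.

\end{document}
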